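Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 62L15

# A POISSON TAIL CRITERION FOR THE COST OF UNKNOWN VARIANCE IN A GAUSSIAN ONE-ARMED BANDIT WITH BATCH PROCESSING

We ask for which prior distributions a Gaussian one-armed bandit can be controlled as well as if its variance $D$ were known, whatever the batch size. For a fixed prior and a growing amount of data $N$, we find the worst limiting ratio of the Bayesian risks with unknown and known variance. If the mean and the variance are a priori independent, it equals $1+1/(2q\,\mathbf ED)$, where $q=\sup\{t:\mathbf ED^{tD}<\infty\}$. So the unknown variance is asymptotically free exactly when its prior tail is lighter than every tail of Poisson type. For power tails the ratio reaches $\ln N/\ln\ln N$, and for batch sizes $N^\theta$ it tends to an integer-valued step function of $\theta$. An initial stage of one-by-one processing removes the loss, with a sharp threshold at length $2\ln N/\ln\ln N$.

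*Keywords: one-armed bandit; Bayesian risk; unknown variance; batch processing.*

## Introduction

The starting point of this article is the work of Kolnogorov [1] (see also [2]), whose model is as follows. There are $N=MK$ data items, divided into $K$ batches of size $M$. One of two actions is applied to each batch, and only the total income of the batch is observed. The first action has known mean income zero and provides no information. The second gives independent normal batch incomes with mean $Mm$ and variance $MD$, where $m$ and $D$ are unknown. We require the second action for the first batch only, whereas [1] requires it for at least two batches.

Let $m^\pm=\max(\pm m,0)$. The regret of a strategy is $Nm^+$ minus its expected total income. The Bayesian risk $R$ is the smallest mean regret under a prior $\lambda$. Let $R^\circ\le R$ be the Bayesian risk when $D$ is disclosed before the control begins.

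In [1], $m$ is of order $N^{-1/2}$ and $D$ is bounded. The limiting differential equation derived there leads to the relation $R\sim R^\circ$ [1, Remark 2], which is explained by the possibility of estimating $D$ at a short initial stage. However, a batch contributes only one degree of freedom to this estimate, however large the batch is. This suggests the following question. *For which fixed priors does $R\sim R^\circ$ hold for all batch sizes, and how much is lost otherwise?*

We consider priors, not depending on $M$ and $K$, of the form

$$\lambda(dm,dD)=p(m|D)\,dm\,\nu(dD),\qquad |m|\le C,\quad D\ge1. \tag{1}$$

Throughout, $p(m|D)$ lies between two positive constants and is continuous at $m=0$ for each $D$, and $\nu$ is any distribution with a finite mean. Any other positive lower bound for $D$ reduces to $D\ge1$ by a change of units. Denote the marginal density of $m$ by $p(m)$, and put

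$$D_0=\frac1{p(0)}\int Dp(0|D)\,\nu(dD),\qquad q=\sup\{t\ge0:\mathbf ED^{tD}<\infty\}.$$

For independent $m$ and $D$ we have $D_0=\mathbf ED$. Our answer is

$$\limsup_{MK\to\infty}\frac R{R^\circ}=1+\frac1{2qD_0}, \tag{2}$$

with $1/0=\infty$ and $1/\infty=0$. The right-hand side is 1 for bounded $D$. It is $1+1/(2D_0)$ if $D-1$ is Poisson. It is infinite for gamma, lognormal and inverse gamma tails. We deduce (2) from two-sided estimates of $R$ that hold for all priors (1) and all batch sizes.

For known variance and one-by-one processing, Bayesian risks of order $\ln^2N$ go back to Chernoff and Ray [3]. Lai [4] found the sharp constant for one-parameter exponential families, and the $\ln^2N$ term below is of this classical form. For unknown variance and a fixed parameter, the bound of Burnetas and Katehakis [5] requires about $2\ln N/\ln(1+m^2/D)$ uses of the inferior action. This bound is attained in [6, 7], and [6] shows that whether Thompson sampling attains it depends on the prior for the variance. These fixed-parameter results are not uniform in $M$, and the bound in [5] involves no prior. Upper bounds on the Bayesian regret with unknown variances are given in [8], and orders of regret for batched bandits in [9]. To our knowledge, sharp asymptotics of $R$ uniform in the batch size, and their dependence on the tail of $\nu$, have not been obtained before.

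Section 1 states the estimates of the risk and describes a strategy. Section 2 proves the estimates. Section 3 establishes (2) and treats power tails. Section 4 determines the necessary length of the initial stage.

## 1. Asymptotic Estimates of Bayesian Risk

Put

$$\Lambda=\ln N,\qquad L=\ln(N/\sqrt M)\in[\Lambda/2,\Lambda],\qquad A=p(0)D_0/2,\qquad \mu=\mathbf Em^-.$$

Unless stated otherwise, limits are taken as $N=MK\to\infty$, uniformly in $M$ and $K$. The letters $B,b$ denote positive constants that may change from line to line. They may depend on $\lambda$ and on auxiliary fixed numbers, but not on $M,K,m,D$. For $m<0$ we write $a=-m$ and $u=Ma^2$.

For use in Section 4, we allow $r$ additional items to be processed one by one with the second action before the batches. We always assume $r=O(\Lambda/\ln\Lambda)$. The Bayesian risk is then denoted by $R^{(r)}$, so that $R=R^{(0)}$.

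Since the first action gives no information, all its uses can be postponed to the end [10]. A strategy is therefore a stopping time $\tau\in\{1,\dots,K\}$, the number of batches processed by the second action. With $n_k=r+kM$, its mean regret is

$$\rho(\tau)=\mathbf E[m^-n_\tau]+\mathbf E[m^+(N-M\tau)]. \tag{3}$$

After $k$ batches there are $j=r+k$ observed incomes $x_i$. They come from groups of sizes $s_i\in\{1,M\}$ with total size $n=n_k$. Let

$$\bar x=n^{-1}\sum x_i,\qquad S=\sum(x_i-s_i\bar x)^2/s_i.$$

Given $(m,D)$, the mean $\bar x$ is normal with parameters $(m,D/n)$, and $S/D$ has the $\chi^2_{j-1}$ distribution. The statistic $S$ does not decrease with $k$. The likelihood of a parameter value $(z,v)$ is proportional to

$$f(z,v)=v^{-j/2}\exp\left(-\frac{S+n(\bar x-z)^2}{2v}\right).$$

Denote by $G_0,G_1,G_2$ the integrals of $f$, $z^+f$, $z^-f$ with respect to $\lambda(dz,dv)$. The posterior means of $m^+$ and $m^-$ are $G_1/G_0$ and $G_2/G_0$. For $r=0$, the functions $G_1,G_2$ agree with those of [1, formula (13)] up to a common factor. We use the strategy

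$$\tau^*=\min\bigl(K,\ \inf\{k\ge1:\ N\Lambda\,G_1\le n_kG_2\}\bigr). \tag{4}$$

Stopping when the posterior risk is small is a classical idea [11]. In (4), this risk is compared with the posterior loss already incurred.

Finally, for $\ell>0$ define

$$\Phi_k(u)=\int(1+v)^{-(k+r)/2}e^{-ku/(2v)}\,\nu(dv),\qquad k_\ell(u)=\min\{k\ge1:\Phi_k(u)\le e^{-\ell}\},$$

$$T(\ell)=M\int_0^C a\,k_\ell(Ma^2)\,p(-a)\,da. \tag{5}$$

Informally, $\Phi_k$ measures how well $k$ poor batch incomes can be explained by a large variance instead of a negative mean. The function $T$ is nondecreasing, and $T(\ell)\ge\mu M$.

**Theorem 1.** *Let $r=0$. Then*

$$R^\circ\sim A\Lambda^2+\mu M, \tag{6}$$

*and for every $\varepsilon\in(0,1)$*

$$(1-o(1))\bigl(A\Lambda^2+T((1-\varepsilon)L)\bigr)\le R\le\rho(\tau^*)\le(1+o(1))\bigl(A\Lambda^2+T((1+\varepsilon)L)\bigr). \tag{7}$$

## 2. Upper and Lower Bounds

We begin with two elementary estimates. Since $v\ge1$ and $(1+u)/(1+v)\le e^{u/v}$, we have

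$$k_\ell(u)\le1+\frac{2\ell}{\ln\max(2,1+u)}. \tag{8}$$

Let $\mathcal A=\{a\in[1/\Lambda,C]:Ma^2\ge\sqrt\Lambda\}$. For $\ell\le2\Lambda$, (8) gives $k_\ell=O(\Lambda)$ everywhere and $k_\ell=O(\Lambda/\ln\Lambda)$ on $\mathcal A$. Also,

$$M\Lambda\int_{(0,C]\setminus\mathcal A}a\,da\le M/\Lambda+\Lambda^{3/2}=o(\Lambda^2+M). \tag{9}$$

For the upper bound, fix $\varepsilon\in(0,1/3)$ and put

$$h(x)=\ln x+x^{-1}-1,\qquad H(x)=h(x)-h(1+\varepsilon)/2.$$

Then $H(x)\ge b(1+\ln x)$ for $x\ge1+\varepsilon$. Choose $\eta\in(0,1)$ such that $(1-\eta)^2-2\eta^2\ge1-\varepsilon$ and $10\eta\le h(1+\varepsilon)$.

Let $g_i$ be the $\nu$-measure of the cell $[(1+\eta)^i,(1+\eta)^{i+1})$, $i\ge0$. Let $g=g(D)$ be the measure of the cell containing $D$, which is positive almost surely. Markov's inequality gives $\sum\sqrt{g_i}<\infty$. Define

$$\Psi_k=\int_{v>(1+\varepsilon)D}\exp\left(-\frac{r+k}2H(v/D)-\frac{(1-\varepsilon)ku}{2v}\right)\nu(dv),$$

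$$k'=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{2D}u\ln(\Lambda^2Na^2),\qquad k''=\min\{k\ge1:\Psi_k\le ag\,e^{-L-3\sqrt\Lambda}\}.$$

**Lemma 1.** *For large $N$, all $a\in[N^{-1/2},C]$ and $\nu$-almost all $D$,*

$$\mathbf E_{-a,D}\,\tau^*\le k'+k''+BD/u+Be^{-b\sqrt\Lambda}. \tag{10}$$

*Proof.* After $k$ batches put $\zeta^2=n(\bar x+a)^2/D$ and $Y=|S/D-j|$. Consider the event

$$E_k=\{|\bar x+a|\le\eta a,\ \ \zeta^2+Y\le\eta j+\sqrt\Lambda\}.$$

The exponential tail bounds for normal and chi-squared variables give

$$\mathbf P_{-a,D}(E_k^c)\le2e^{-\eta^2ku/(2D)}+Be^{-b(k+\sqrt\Lambda)}.$$

The sum over $k\ge1$ is at most $BD/u+Be^{-b\sqrt\Lambda}$. Moreover, $\max(\lceil k'\rceil,k'')\le k'+k''$. It therefore suffices to show that the inequality in (4) holds on $E_k$ whenever $k\ge\max(k',k'')$.

For such $k$ we have $na^2\ge ku\ge4D$. On $E_k$, for every $v\ge1$,

$$\begin{aligned}
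\int z^+e^{-n(\bar x-z)^2/(2v)}p(z|v)\,dz&\le B\min(v/n,1)\,e^{-(1-\eta)^2na^2/(2v)},\\
\int z^-e^{-n(\bar x-z)^2/(2v)}p(z|v)\,dz&\ge b\,a\,n^{-1/2}e^{-n(\bar x+a)^2/v}.
\end{aligned} \tag{11}$$

The first inequality uses $(\bar x-z)^2\ge\bar x^2+z^2$ for $z\ge0$. The second follows by integrating over $[-a,-a+n^{-1/2}]\subset[-C,-a/2]$.

Write $G_1=G'+G''$, where the two terms correspond to $v\le(1+\varepsilon)D$ and $v>(1+\varepsilon)D$. Comparing the two lines of (11) for each $v\le(1+\varepsilon)D$, we get

$$\frac{N\Lambda G'}{nG_2}\le B\Lambda Na^2\frac D{(na^2)^{3/2}}\exp\left(-\frac{(1-\varepsilon)ku}{2(1+\varepsilon)D}\right)\le\frac B\Lambda\le\frac12.$$

To estimate $G''$, note that

$$\ln\frac{v^{-j/2}e^{-S/(2v)}}{D^{-j/2}e^{-S/(2D)}}=-\frac j2h(v/D)-\frac12\left(\frac SD-j\right)\left(\frac Dv-1\right).$$

For $v\ge D/2$ the last term is at most $Y/2$ in absolute value. In $G_2$, keep only the cell containing $D$. On this cell $v\ge D/2$, $h(v/D)\le\eta$ and $n(\bar x+a)^2/v\le2\zeta^2$. On $E_k$ we also have

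$$\eta j/2+Y+2\zeta^2\le jh(1+\varepsilon)/4+2\sqrt\Lambda.$$

Hence (11) and $n\ge M$ give

$$\frac{N\Lambda G''}{nG_2}\le\frac{BN\Lambda e^{2\sqrt\Lambda}}{ag\sqrt n}\Psi_k\le\frac{e^{L+3\sqrt\Lambda}}{2ag}\Psi_k\le\frac12.$$

The last step holds because $\Psi_k$ does not increase with $k$. □

**Lemma 2.** *The following bounds hold.*

(a) $\rho(\tau^*)\le B(\Lambda^2+M\Lambda)$.

(b) *If $r=0$, the last inequality in (7) holds.*

(c) *If $r\sim\beta\Lambda/\ln\Lambda$ with $\beta>2$, then $\rho(\tau^*)\le(1+o(1))(A\Lambda^2+\mu M)$.*

(d) $R^\circ\le(1+o(1))(A\Lambda^2+\mu M)$.

*Proof.* Condition on the observations at time $\tau^*$. By (4), the second term of (3) is at most $1/\Lambda$ times the first. In the first term, the initial stage contributes $O(r)$, and the range $a<N^{-1/2}$ contributes $O(1)$.

On the remaining range apply (10). Its last two terms contribute $O(\Lambda)+o(M)$. Continuity at zero and dominated convergence give

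$$\int D\int_{N^{-1/2}}^C\frac{2\ln(\Lambda^2Na^2)}a\,p(-a|D)\,da\,\nu(dD)\sim A\Lambda^2.$$

Consequently,

$$\rho(\tau^*)\le(1+o(1))\left(\frac{1+\varepsilon}{1-\varepsilon}A\Lambda^2+J\right)+o(M),\qquad J=M\int_{m\le-N^{-1/2}}a\,k''\,d\lambda. \tag{12}$$

Since $\Psi_k\le e^{-bk}$, we have $k''\le B(\Lambda+\ln(1/g))$. As $\sum g_i\ln(1/g_i)<\infty$, this proves (a).

By the same bound and (9), the range $a\notin\mathcal A$ contributes $o(\Lambda^2+M)$ to $J$. The cells with $g_i<e^{-\sqrt\Lambda}$ contribute at most $BM\Lambda e^{-\sqrt\Lambda/4}\sum\sqrt{g_i}=o(M)$. For all other $(a,D)$,

$$\Psi_k\le e^{-L-5\sqrt\Lambda}\quad\text{implies}\quad k''\le k. \tag{13}$$

Only these $(a,D)$ are considered in (b) and (c).

(b) Put $\ell=(1+3\varepsilon)L$ and $\kappa=k_\ell(u)=O(\Lambda/\ln\Lambda)$. The inequality $H(v/D)\ge\ln(1+v)-\ln(BD)$ and Jensen's inequality yield

$$\Psi_\kappa\le(BD)^{\kappa/2}\,\Phi_\kappa(u)^{1-\varepsilon}\le(BD)^{\kappa/2}e^{-(1+\varepsilon)L}.$$

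Thus, for any fixed $D_*$ and large $N$, (13) gives $k''\le\kappa$ for all $D\le D_*$.

For arbitrary $D$ and $v>(1+\varepsilon)D$ we have $H(v/D)\ge b\ln(1+v)/(1+\ln D)$. So $\Psi_k\le\Phi_\kappa(u)\le e^{-\ell}$ once $k\ge B(1+\ln D)\kappa$, and hence $k''\le B(1+\ln D)\kappa$. Since $p(m|D)\le Bp(m)$, it follows that

$$J\le T(\ell)\left(1+B\int_{D>D_*}(1+\ln D)\,\nu(dD)\right)+o(\Lambda^2+M).$$

Here $B$ does not depend on $D_*$. Let $D_*\to\infty$. As $\varepsilon$ can be arbitrarily small and $T$ is monotone, (12) proves (b).

(c) Choose $\delta\in(0,1)$ with $\beta(1-\delta)>2$. If $v\ge D\Lambda^{1-\delta}$, then $rH(v/D)/2\ge L+5\sqrt\Lambda$ for large $N$. If $v<D\Lambda^{1-\delta}$ and $ku\ge8D\Lambda^{2-\delta}$, then $(1-\varepsilon)ku/(2v)\ge2\Lambda$. By (13), $k''\le1+8D\Lambda^{2-\delta}/u$. Integration over $a\ge1/\Lambda$ gives

$$J\le\mu M+O(\Lambda^{2-\delta}\ln\Lambda)+o(\Lambda^2+M).$$

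Letting $\varepsilon\to0$ in (12) proves (c).

(d) When $D$ is known, apply (4) with the conditional prior given $D$. Then $G''=0$, so (10) and (12) hold with $k''=1$. □

The next lemma is the change-of-measure argument of [4, 12]. We include it to have uniformity in $M$.

**Lemma 3.** *Let a strategy $\tau$, which may use the value of $D$, satisfy $\rho(\tau)\le B(\Lambda^2+M\Lambda)$. Then*

$$\mathbf E[m^-n_\tau;\ |m|<1/\Lambda]\ge A\Lambda^2-o(\Lambda^2+M).$$

*Proof.* The claim is trivial for $M>\Lambda^3$, so we may assume $\rho(\tau)\le B\Lambda^4$. Fix $\varepsilon\in(0,1/2)$ and $D_*$. For $N^{\varepsilon-1/2}\le a<1/\Lambda$ and $D\le D_*$ put

$$n^*=2(1-\varepsilon)Da^{-2}\ln(Na^2).$$

For large $N$ we have $n^*\le N/2$.

Let $W$ be the event that $n|\bar x+a|\le\eta an^*$ after every batch with $n\le n^*$. For fixed $\eta\in(0,1)$, Kolmogorov's inequality gives $\mathbf P_{-a,D}(W^c)=O(1/\Lambda)$. On $W\cap\{n_\tau\le n^*\}$, the log-likelihood ratio of $(-a,D)$ to $(\eta a,D)$ at time $\tau$ is at most

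$$\frac{a^2n^*}{2D}\bigl((1+\eta)^2+2\eta(1+\eta)\bigr)\le(1-\varepsilon/2)\ln(Na^2),$$

provided $\eta$ is small enough. With integrals over the stated range of $(a,D)$, the second term of (3) gives

$$\begin{aligned}
\rho(\tau)&\ge bN\iint a\,\mathbf P_{\eta a,D}(n_\tau\le n^*)\,da\,\nu(dD)\\
&\ge bN^{\varepsilon^2}\iint a^{-1}\,\mathbf P_{-a,D}(W,\ n_\tau\le n^*)\,da\,\nu(dD).
\end{aligned}$$

Since $an^*\le B\Lambda/a$, the event $W\cap\{n_\tau\le n^*\}$ contributes $o(1)$ to the mean of $an^*$. Hence the expectation in the lemma is at least

$$(1-o(1))\iint an^*p(-a|D)\,da\,\nu(dD)-o(1)\sim(1-\varepsilon)(1-4\varepsilon^2)\frac{\Lambda^2}2\int_{D\le D_*}Dp(0|D)\,\nu(dD).$$

Let $\varepsilon\to0$ and $D_*\to\infty$. □

**Lemma 4.** *Let a strategy $\tau$, which does not use the value of $D$, satisfy $\rho(\tau)\le B(\Lambda^2+M\Lambda)$. Then for every $\varepsilon\in(0,1)$*

$$\mathbf E[m^-n_\tau;\ |m|\ge1/\Lambda]\ge(1-o(1))\,T((1-\varepsilon)L)-o(\Lambda^2).$$

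*Proof.* Fix $D_*$. Let $a\in\mathcal A$, $D\le D_*$ and $\kappa=k_{(1-\varepsilon)L}(u)$.

For large $N$, either $\kappa=1$ or $\kappa\le K/2$. For $M\le N^{3/4}$ this follows from (8). For $M>N^{3/4}$ we have

$$\Phi_1(u)\le Bu^{-3/2}\,\mathbf ED\le B\Lambda^3M^{-3/2}\le e^{-L},$$

so that $\kappa=1$.

Choose $\eta\in(0,1)$ such that $s=(1+2\eta)^2$ satisfies $s(1-\varepsilon)\le1-\varepsilon/2$. Let $W$ be the event that

$$|\bar x+a|\le\eta a,\qquad S\le\Lambda/\sqrt{\ln\Lambda}\qquad\text{for all }1\le k<\kappa.$$

Then $\mathbf P_{-a,D}(W)\to1$ uniformly. Indeed, the first condition fails with probability at most $\sum_k2e^{-\eta^2ku/(2D)}\le B/\sqrt\Lambda$. For the second, use the monotonicity of $S$, Markov's inequality and $r+\kappa=O(\Lambda/\ln\Lambda)$.

For $k\ge1$, integration in $z$ gives

$$G_0\le B\int v^{-j/2}(v/n)^{1/2}\,\nu(dv)\le BM^{-1/2}.$$

On $W$, for $1\le k<\kappa$, restrict the integral $G_1$ to $0\le z\le\eta a$. Using $na^2=ku+o(\Lambda)$ and Jensen's inequality, we get

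$$G_1\ge ba^2e^{-S/2}\int v^{-j/2}e^{-sna^2/(2v)}\,\nu(dv)\ge e^{-o(\Lambda)}\Phi_k(u)^s\ge e^{-(1-\varepsilon/2)L-o(\Lambda)}.$$

Therefore $G_1/G_0\ge(M/N)N^{\varepsilon/5}$ for large $N$.

Consider, under the joint distribution of parameters and observations, the event

$$U=\{-m\in\mathcal A,\ D\le D_*,\ W,\ \tau<\kappa\}.$$

By (3), with $G_0,G_1$ taken at time $\tau$,

$$\rho(\tau)\ge\mathbf E[(N-M\tau)G_1/G_0]\ge\tfrac12MN^{\varepsilon/5}\,\mathbf P(U).$$

Thus $\mathbf P(U)\le B\Lambda^2N^{-\varepsilon/5}$, and $\mathbf E[Ma\kappa;U]=o(M)$. The expectation in the lemma is consequently at least

$$(1-o(1))M\int_{\mathcal A}a\kappa\int_{D\le D_*}p(-a|D)\,\nu(dD)\,da-o(M).$$

The inner integral divided by $p(-a)$ tends to 1 as $D_*\to\infty$, uniformly in $a$. Now (9) and $T\ge\mu M$ complete the proof. □

*Proof of Theorem 1.* By Lemma 2(a), Lemmas 3 and 4 apply to the Bayesian strategy. They concern disjoint ranges of $m$, so adding them gives

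$$R^{(r)}\ge(1-o(1))\bigl(A\Lambda^2+T((1-\varepsilon)L)\bigr). \tag{14}$$

Together with Lemma 2(b), this proves (7).

For known variance, $\tau\ge1$ shows that the range $m\le-1/\Lambda$ contributes at least $(1-o(1))\mu M$. Lemma 3 and Lemma 2(d) now give (6). □

## 3. The Cost of Unknown Variance

In this section $r=0$.

**Theorem 2.** *Formula (2) holds for every prior (1). In particular, $R\sim R^\circ$ uniformly in the batch size if and only if $\mathbf ED^{tD}<\infty$ for all $t>0$.*

*Proof.* For the upper bound we may assume $q>0$. Fix $t\in(0,q)$. Then

$$\Phi_k(u)\le e^{-\varphi(ku)}\,\mathbf ED^{tD},\qquad\varphi(y)=\inf_{v\ge1}\left(tv\ln v+\frac y{2v}\right).$$

Let $\delta\in(0,1/2)$ and $y>1$. For $v\ge y^{1/2-\delta}$, the inequality of arithmetic and geometric means bounds the expression under the infimum below by $((1-2\delta)ty\ln y)^{1/2}$. For smaller $v$, that expression is at least $y^{1/2+\delta}/2$. So the nondecreasing function $\varphi$ satisfies $\varphi(y)\ge(1-o(1))(ty\ln y)^{1/2}$ as $y\to\infty$. For fixed $\varepsilon\in(0,1)$ and large $N$, this gives

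$$k_{(1+\varepsilon)L}(u)\le1+\frac Vu,\qquad V=\frac{(1+\varepsilon)^3\Lambda^2}{2t\ln\Lambda}. \tag{15}$$

The difference $T((1+\varepsilon)L)-\mu M$ is the integral (5) with $k_\ell-1$ in place of $k_\ell$. By (8) and $Ma\,da=du/2$, the range $u\le\Lambda$ contributes $O(\Lambda^2/\ln\Lambda)$ to it. By (15), the remaining range contributes at most

$$V\int_{\sqrt{\Lambda/M}<a\le C}\frac{p(-a)}a\,da.$$

If $M>\Lambda^{2+\varepsilon}$, this is $O(\Lambda^2\ln M)=o(M)$. If $M\le\Lambda^{2+\varepsilon}$, continuity of $p$ at zero bounds it by $V\bigl((1+\varepsilon)p(0)/2+o(1)\bigr)\ln\Lambda$. In both cases,

$$T((1+\varepsilon)L)\le\mu M+(1+\varepsilon)^4\frac{p(0)}{4t}\Lambda^2+o(\Lambda^2+M).$$

Apply Theorem 1, then let $\varepsilon\to0$ and $t\uparrow q$. This yields

$$\limsup R/R^\circ\le1+\frac{p(0)}{4qA}=1+\frac1{2qD_0}.$$

For the lower bound we may assume $q<\infty$, since $R\ge R^\circ$. Fix $t>q$. There are infinitely many integers $i$ with

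$$\nu([i,i+1))\ge i^{-ti},$$

because otherwise $\mathbf ED^{t'D}$ would be finite for $q<t'<t$. Along these $i$, choose $M$ and $K$ so that

$$\Lambda\sim2ti\ln i,\qquad M\sim\Lambda^2/\ln\Lambda.$$

Then $L\sim\Lambda$, $i\sim\Lambda/(2t\ln\Lambda)$ and $R^\circ\sim A\Lambda^2$. Keeping only $v\in[i,i+1)$ in $\Phi_k$ gives

$$-\ln\Phi_k(u)\le ti\ln i+\frac k2\left(\ln(i+2)+\frac ui\right).$$

For $u\ge\Lambda\ln\Lambda$ we have $\ln(i+2)=o(u/i)$. Thus, for fixed $\varepsilon\in(0,1/2)$,

$$k_{(1-\varepsilon)L}(u)\ge(1-2\varepsilon-o(1))\frac{\Lambda i}u.$$

This applies to $a\ge a_1$, where $a_1=(\Lambda\ln\Lambda/M)^{1/2}\sim\Lambda^{-1/2}\ln\Lambda$. Since $\int_{a_1}^Cp(-a)a^{-1}da\sim\frac12p(0)\ln\Lambda$, we obtain

$$T((1-\varepsilon)L)\ge(1-2\varepsilon-o(1))\frac{p(0)}{4t}\Lambda^2.$$

Apply Theorem 1, then let $\varepsilon\to0$ and $t\downarrow q$. □

The next theorem shows how large the ratio can be when it is unbounded. Its tail condition covers inverse gamma distributions restricted to $D\ge1$.

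**Theorem 3.** *For every prior (1),*

$$R/R^\circ\le(1+o(1))\frac{\ln N}{\ln\ln N}. \tag{16}$$

*Suppose in addition that, for some $\gamma>1$,*

$$\nu([v,\infty))=v^{-\gamma+o(1)},\qquad v\to\infty. \tag{17}$$

(a) *If $M\ge2$ and $\ln M=o(\ln N)$, then*

$$R\sim A\ln^2N+2\mu M\frac{\ln N}{\ln M}.$$

*In particular, (16) is attained for $M\sim\ln^2N\,\ln\ln N$.*

(b) *If $\ln M/\ln N\to\theta\in(0,1]$ and $2/\theta-1-2\gamma$ is not a positive integer, then*

$$R/R^\circ\to\max\bigl(1,\lceil2/\theta-1-2\gamma\rceil\bigr).$$

*In both cases $\rho(\tau^*)\sim R$.*

*Proof.* Let $\ell=(1\pm\varepsilon)L$, and first let $M\to\infty$. By (8), $k_\ell\le B\Lambda$ for $a\le M^{-1/4}$, and $k_\ell\le B\Lambda/\ln M$ for larger $a$. Hence the range $a<1/\ln M$ contributes $o(M\Lambda/\ln M)$ to $T(\ell)$. On the remaining range $\ln(1+u)\sim\ln M$, so

$$T(\ell)\le\mu M+(2+o(1))\mu M\ell/\ln M.$$

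For $M\ge\Lambda^{2-\varepsilon}$, Theorem 1 now gives

$$\frac R{R^\circ}\le\left(\frac{2(1+\varepsilon)}{2-\varepsilon}+o(1)\right)\frac\Lambda{\ln\Lambda}.$$

For $M<\Lambda^{2-\varepsilon}$, the bound $T(\ell)\le BM\Lambda$ gives $R/R^\circ=O(\Lambda^{1-\varepsilon})$. This proves (16).

Assume (17) and fix $\delta\in(0,1)$. As $M\to\infty$, we have $\nu([M,M^{1+\delta}))=M^{-\gamma+o(1)}$. Therefore, for all $k\ge1$ and $a\le C$,

$$\Phi_k(u)\ge M^{-\gamma+o(1)}(1+M^{1+\delta})^{-(k+r)/2}e^{-kC^2/2}. \tag{18}$$

We have kept $r$ in this estimate for Section 4. For $r=0$ and $a\ge1/\ln M$, splitting the integral at $v=M^{1-\delta}$ gives

$$\Phi_k(u)\le\exp\left(-\frac{kM^\delta}{2\ln^2M}\right)+M^{-(1-\delta)(\gamma+k/2)+o(1)}.$$

Since $\delta$ is arbitrary, $-\ln\Phi_k(u)\sim(\gamma+k/2)\ln M$, uniformly in $k\ge1$ and $a\in[1/\ln M,C]$. On this range,

$$k_\ell(u)=\max\left(1,\left\lceil(1+o(1))\frac{2\ell}{\ln M}-2\gamma\right\rceil\right).$$

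Substitute this into (5) and (7), use $2L/\ln M=2\Lambda/\ln M-1$, and let $\varepsilon\to0$. This proves (b), and (a) when $M\to\infty$, for both $R$ and $\rho(\tau^*)$. For bounded $M$, (a) follows from $T(\ell)=O(\Lambda)$. Passing to subsequences gives (a) in general. □

**Remark 1.** Under (17), the relation $R\sim R^\circ$ holds both for small batches, $M=o(\ln N\ln\ln N)$, and for very large ones, $M=N^{\theta+o(1)}$ with $\theta>1/(1+\gamma)$. Batching preserves the risk $A\ln^2N$ of one-by-one processing exactly when $M=o(\ln N\ln\ln N)$. With known variance, (6) gives the weaker condition $M=o(\ln^2N)$.

## 4. The Length of the Initial Stage

We now determine how many single observations make the variance effectively known for every subsequent batch size.

**Theorem 4.** *Let $r\sim\beta\ln N/\ln\ln N$, where $\beta>0$. If $\beta>2$, then for every prior (1)*

$$R^{(r)}\sim R^\circ$$

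*uniformly in the batch size, and the strategy (4) attains this risk asymptotically. If $\beta<2$, then $\limsup R^{(r)}/R^\circ=\infty$ for every prior satisfying (17).*

*Proof.* The first claim follows from Lemma 2(c), (14), (6) and $T\ge\mu M$.

For the second, choose $c$ with $1<c<\min(2,2/\beta)$, and then $\varepsilon>0$ with $2(1-\varepsilon)/c>\beta$. Take $M\sim\Lambda^c$, so that $L\sim\Lambda$. By (18), uniformly in $a\le C$,

$$k_{(1-\varepsilon)L}(u)+r\ge\left(\frac{2(1-\varepsilon)}c-o(1)\right)\frac\Lambda{\ln\Lambda}.$$

Hence $k_{(1-\varepsilon)L}(u)\ge b\Lambda/\ln\Lambda$, and (14) gives $R^{(r)}\ge b\Lambda^{1+c}/\ln\Lambda$. Since $R^\circ\sim A\Lambda^2$ and $c>1$, the ratio tends to infinity. □

## Conclusion

The equivalence of unknown and known variance, found in [1] for close mean incomes, extends to fixed priors (1) and all batch sizes precisely when every moment $\mathbf ED^{tD}$ is finite. This includes the bounded variances of [1]. For other priors the worst relative loss is given by (2). An initial stage of $(2+\varepsilon)\ln N/\ln\ln N$ single observations removes this loss, and the constant 2 cannot be reduced. The results are asymptotic and involve iterated logarithms, so they need not be accurate for moderate $N$. The behaviour at the jump points in Theorem 3(b), and at $\beta=2$ in Theorem 4, is not determined here.
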